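\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\est}{\hat{\mu}}
\newcommand{\Alg}{\textsc{CBwHeterogeniety}}

\title{A Short Proof of the Regret Bound for Contextual Bandits with Random Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrawal and Tulabandhula use random payments to make myopic users act as if their adversarial contexts had been perturbed by Gaussian noise. They obtain regret $\tilde O(\sqrt{TN}\log^{3/2}(TN))$ for $N$ arms and $T$ rounds by appealing to the smoothed analysis of the greedy algorithm. We give a short, self-contained proof of this bound. By convexity, the regret of a greedy choice is at most a second difference of its own prediction error, and prediction errors are summed by the usual least squares argument. As in the smoothed analysis, rewards and regret are evaluated at the perturbed contexts. This qualification is necessary: we show that the statement is false at the unperturbed contexts.
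\end{abstract}

\section{Introduction}

An online store or a recommendation service learns about an item only when somebody chooses it. Users choose whatever looks best at the moment, so an item that is underrated early may stay underrated. Discounts are one way for the platform to intervene.

In \cite{AT}, Agrawal and Tulabandhula model this problem as a linear contextual bandit and propose the algorithm \Alg. Its payments make a user with context $\theta_t$ choose greedily for the \emph{perceived context} $x_t=\theta_t+\zeta_t$, where $\zeta_t$ is Gaussian. Their main result, \cite[Theorem 3.1]{AT}, says that a suitable initial exploration gives regret $\tilde O(\sqrt{TN}\log^{3/2}(TN))$ with high probability, where instance parameters and the confidence level are suppressed. Its proof is a reference to the smoothed analysis of Kannan, Morgenstern, Roth, Waggoner and Wu \cite{KMRWW}, which is where the difficulty lies.

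In \cite{KMRWW}, the authors show that the relevant estimates converge. They bound the covariance of a Gaussian context conditioned on its selection, separate out the rounds in which this conditioning is too severe, and apply matrix concentration. They then use a conditional margin property to compare how often an arm is optimal with how often it is played. In \cite{SWB}, this plan is sharpened using episodes, preconditioning and generic chaining. Both works perturb each arm's context independently, so neither applies verbatim to the single shared perturbation of \cite{AT}. Shared contexts are treated in \cite{BBK}, but there they are i.i.d. The faster rates of \cite{RSVW,KO} concern one parameter vector common to all arms.

Our argument borrows several ideas. A small push in favour of the optimal arm corrects the greedy choice and costs only a constant factor in probability; this is the idea behind the margin property of \cite{KMRWW}, and slowly varying log-densities are also central to \cite{KO}. Convexity of the optimal value is used to analyse Thompson sampling in \cite{AL}. Regret is reduced to prediction error, for an algorithm that explores explicitly, in \cite{FR}. Our least squares estimates are those of \cite{APS}. The step that we have not seen elsewhere is the three-point inequality \eqref{eq:three}, which lets these estimates control a greedy rule directly.

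\textit{Main contributions:} First, we prove the regret bound from one lemma about a single round and one standard lemma about least squares. The proof needs no conditioned covariances, matrix concentration or counts of plays, and it never shows that a design matrix grows after the initial exploration. It covers all attribute vectors, all perturbation variances and adaptive adversaries, with polylogarithmic exploration per arm. Second, the same proof gives the multiple parameter result of \cite{KMRWW} for Gaussian perturbations. Finally, we address two discrepancies in the statement of \cite{AT}. Its pseudocode regresses on predicted rewards instead of observed ones, and we prove the bound for both versions. Its problem statement evaluates rewards at $\theta_t$, whereas the result that it invokes evaluates them at $x_t$. We prove the theorem at $x_t$ and refute it at $\theta_t$.

\section{Problem Statement}\label{sec:problem}

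There are $N$ arms with unknown attributes $\mu_1,\dots,\mu_N\in\R^d$, where $\|\mu_i\|\le1$. Attributes may repeat. We assume that they are not all equal, since otherwise there is no regret. In round $t\le T$, an adversary who knows the past picks a context $\theta_t$ with $\|\theta_t\|\le1$. Let $\F_t$ be generated by the past, by $\theta_t$, and by any randomness used to break ties in round $t$.

\medskip\noindent\textbf{User choice and reward model:} The platform holds estimates $\est_i^t$. It draws $\zeta_t\sim\mathcal N(0,\sigma^2I_d)$ independently of $\F_t$, with $\sigma>0$, and offers the payments $p_i^t=\zeta_t\cdot\est_i^t$. The user picks an arm $i_t$ that maximises
\[
\theta_t\cdot\est_i^t+p_i^t=x_t\cdot\est_i^t,\qquad x_t:=\theta_t+\zeta_t .
\]
Ties are broken by any measurable rule.

\medskip\noindent\textbf{Feedback model:} The platform then records $x_t$ and $y_t=\mu_{i_t}\cdot x_t+\eta_t$. The noise is $s$-sub-Gaussian for some $s>0$, meaning that $\E[e^{\lambda\eta_t}\mid\F_t,\zeta_t,i_t]\le e^{\lambda^2s^2/2}$ for all $\lambda\in\R$. We write $S_{i,t}=\{\ell<t:i_\ell=i\}$ and $V_{i,t}=\sum_{\ell\in S_{i,t}}x_\ell x_\ell^\top$.

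\medskip\noindent\textbf{Learning objective:} The regret, including that of the initial exploration, is
\[
R(T)=\sum_{t=1}^Tr_t,\qquad r_t=\max_j\mu_j\cdot x_t-\mu_{i_t}\cdot x_t .
\]
Evaluating $y_t$ and $r_t$ at $x_t$ is the convention of \cite{KMRWW}, which the argument in \cite{AT} requires. The literal definitions in \cite[Section 2]{AT} use $\theta_t$ instead; see Lemma~\ref{lem:false}.

\section{Algorithms and Guarantees}

Algorithm~\ref{alg} is \Alg{} with the observed reward as the regression label. The label printed in \cite{AT} is treated in Lemma~\ref{lem:printed}. Contexts are perturbed during the initial exploration too, as in \cite{KMRWW}.

\begin{algorithm}[h]
\textbf{Input:} horizon $T$, variance $\sigma^2$, exploration length $m=Nn$.\\
\For{$t=1$ \KwTo $T$}{
For each arm $i$, let $\est_i^t$ be the minimum-norm least squares fit to $(x_\ell,y_\ell)_{\ell\in S_{i,t}}$.\\
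Draw $\zeta_t\sim\mathcal N(0,\sigma^2I_d)$.\\
If $t\le m$, assign $i_t$ in round-robin order (or independently and uniformly at random).\\
If $t>m$, offer $p_i^t=\zeta_t\cdot\est_i^t$, so that the user picks $i_t\in\argmax_i\est_i^t\cdot x_t$.\\
Record $(x_t,y_t)$.
}
\caption{\Alg}\label{alg}
\end{algorithm}

The attributes enter the analysis through a single number, which affects only the length of the initial exploration. It plays the role of $\min_i\|\mu_i\|$ in \cite{KMRWW}.

\begin{definition}
For a vertex $v$ of the polytope $\operatorname{conv}\{\mu_1,\dots,\mu_N\}$, let $v'$ be the point of $\operatorname{conv}\{\mu_j:\mu_j\ne v\}$ nearest to $v$. Set $u_v=(v-v')/\|v-v'\|$ and $\gamma=\min_v\|v-v'\|$.
\end{definition}

Every instance has $0<\gamma\le2$, and the nearest point property gives
\begin{equation}\label{eq:sep}
u_v\cdot(v-\mu_j)\ge\gamma\qquad\text{whenever }\mu_j\ne v .
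\end{equation}
Fix $\delta\in(0,1)$ and put
\[
L=\log\frac{4NT}{\delta},\qquad \rho=\sqrt d+\sqrt{2L},\qquad D=1+2\sigma\rho,\qquad h=\frac{\sigma}{4\rho},\qquad \varepsilon=\frac{\gamma h}{3D}\le\frac1{12}.
\]
Here $D$ will bound the contexts, $h$ is a step over which the Gaussian density changes little, and $\varepsilon$ is the accuracy that the initial exploration must deliver. At this accuracy, the greedy rule cannot have large regret unless it also mispredicts the arms that it plays.

\begin{lemma}\label{lem:round}
Fix $\theta$ with $\|\theta\|\le1$ and vectors $\est_i$ with $\|\est_i-\mu_i\|\le\varepsilon$. For $x\in\R^d$ let $a(x)\in\argmax_i\est_i\cdot x$, and define the regret and the prediction error
\[
r(x)=\max_j\mu_j\cdot x-\mu_{a(x)}\cdot x,\qquad g(x)=(\est_{a(x)}-\mu_{a(x)})\cdot x .
\]
Let $B$ be the closed ball of radius $\sigma\rho$ about $\theta$. If $x\sim\mathcal N(\theta,\sigma^2I_d)$, then
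\[
\E\big[r(x)\one\{x\in B\}\big]\le7\,\E\big[|g(x)|\one\{\|x\|\le D\}\big].
\]
\end{lemma}

\begin{proof}
For each vertex $v$ let $C_v=\{x:v\cdot x>\mu_j\cdot x\text{ whenever }\mu_j\ne v\}$. These cones are disjoint and cover $\R^d$ outside finitely many hyperplanes. Fix $x\in B\cap C_v$. For $0\le\tau\le2h$, the point $z=x+\tau u_v$ lies in $C_v$ by \eqref{eq:sep}, and $\|z\|\le1+\sigma\rho+2h\le D$.

\emph{A shift corrects the choice.} If $\mu_i=v\ne\mu_j$, then
\begin{equation}\label{eq:correct}
(\est_i-\est_j)\cdot z\ge\gamma\tau-2D\max_\ell\|\est_\ell-\mu_\ell\| .
\end{equation}
Since $\gamma h=3D\varepsilon$, this is positive for $\tau\in\{h,2h\}$. At those two points, therefore, $\mu_{a(z)}=v$.

\emph{Convexity.} The function $\psi(\tau)=\max_i(\est_i-v)\cdot(x+\tau u_v)$ is convex. By definition $\psi(0)=g(x)-r(x)$. By the previous step $\psi(\tau)=g(x+\tau u_v)$ for $\tau\in\{h,2h\}$. So the inequality $\psi(0)-2\psi(h)+\psi(2h)\ge0$ reads
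\begin{equation}\label{eq:three}
r(x)\le g(x)-2g(x+hu_v)+g(x+2hu_v).
\end{equation}

\emph{Integration.} Let $\varphi$ be the density of $\mathcal N(\theta,\sigma^2I_d)$. For $0\le\tau\le2h$,
\begin{equation}\label{eq:density}
\log\frac{\varphi(x)}{\varphi(x+\tau u_v)}=\frac{\tau\,u_v\cdot(x-\theta)}{\sigma^2}+\frac{\tau^2}{2\sigma^2}\le\frac{\tau}{4h}+\frac{\tau}{16h}\le\frac{\tau}{3h}.
\end{equation}
As $e^{2/3}<2$, the substitution $z=x+\tau u_v$ gives
\[
\int_{B\cap C_v}|g(x+\tau u_v)|\,\varphi(x)\,dx\le2\int_{C_v\cap\{\|z\|\le D\}}|g(z)|\,\varphi(z)\,dz .
\]
Now integrate \eqref{eq:three} against $\varphi$ over $B\cap C_v$ and sum over $v$. The resulting constant is $1+2\cdot2+2=7$.
\end{proof}

It remains to sum the prediction errors $g_t=(\est^t_{i_t}-\mu_{i_t})\cdot x_t$. This part is standard and does not use the greedy rule. From here on we rely only on the following textbook facts.
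\begin{itemize}
\item The Gaussian norm satisfies $\Prob(\|\zeta_t\|>\sigma(\sqrt d+\sqrt{2L}))\le e^{-L}$.
\item For $\alpha>0$, the unit sphere of $\R^d$ has an $\alpha$-net with at most $(1+2/\alpha)^d$ points.
\item (Ville) A nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.
\item (Azuma) Supermartingale differences with $|Z_t|\le c$ satisfy $\Prob(\sum_{t\le T}Z_t>c\sqrt{2Tb})\le e^{-b}$ for $b>0$.
\end{itemize}
Set
\[
\beta=s\sqrt{6dL},\qquad n_0=\Big\lceil\frac{16}{\sigma^2}\Big(dD^2+\frac{\beta^2}{\varepsilon^2}\Big)\Big\rceil .
\]
Each of $\beta^2$, $\rho^2$ and $D^2$ is $O(L)$. Hence $n_0=O(L^3)$, with a constant polynomial in $d,s,\sigma,1/\sigma,1/\gamma$.

\begin{lemma}\label{lem:ls}
If $n\ge n_0$, then with probability at least $1-(T+2N)e^{-L}$ the following all hold:
\begin{enumerate}
\item[(a)] $\|\zeta_t\|\le\sigma\rho$, and hence $\|x_t\|\le D$, for all $t\le T$;
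\item[(b)] $\|\est_i^t-\mu_i\|\le\varepsilon\sqrt{n_0/n}$ for all $i$ and all $m<t\le T$;
\item[(c)] $\sum_{m<t\le T}|g_t|\le\sqrt{12}\,sdL\sqrt{NT}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) fails with probability at most $Te^{-L}$. For the rest we may assume $m<T$. For each arm $i$ we discard two further events, each of probability at most $e^{-L}$.

\emph{Initial design.} Let $X$ be the matrix whose rows are the $x_t$ with $t\le m$ and $i_t=i$. For a unit vector $w$,
\[
\E\big[e^{-(w\cdot x_t)^2/\sigma^2}\mid\F_t\big]=3^{-1/2}e^{-(w\cdot\theta_t)^2/(3\sigma^2)}\le1-\tfrac5{12}.
\]
Thus $\E e^{-\|Xw\|^2/\sigma^2}$ is at most $(1-\frac5{12})^n$ for round-robin exploration and $(1-\frac5{12N})^{Nn}$ for uniform exploration. Both are at most $e^{-5n/12}$, so Markov's inequality gives $\Prob(\|Xw\|\le\sigma\sqrt n/2)\le e^{-n/6}$.

Let $q=D/\sigma$, so that $q\ge2$ and $q^2\ge8L$. Take a net with $\alpha=1/(4q\sqrt N)$. The logarithm of its size is at most $d\log(1+8q\sqrt N)\le d(q^2+L)\le n/6-L$, because $n\ge16dq^2$. So, outside an event of probability $e^{-L}$, we have $\|Xw\|\ge\sigma\sqrt n/2$ on the net. Under (a), $\alpha\|X\|\le\alpha D\sqrt{Nn}=\sigma\sqrt n/4$, and hence $\|Xw\|\ge\sigma\sqrt n/4$ on the whole sphere. Consequently
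\begin{equation}\label{eq:design}
D^2I\preceq\frac{n\sigma^2}{16}I\preceq V_{i,t}\preceq TD^2I\qquad(m<t\le T+1).
\end{equation}

\emph{Accuracy.} This step and the next follow \cite{APS}. Write $V=V_{i,t}$ and $W=\sum_{\ell\in S_{i,t}}\eta_\ell x_\ell$. For each $\lambda\in\R^d$, the process $\exp(\lambda\cdot W/s-\lambda^\top V\lambda/2)$ is a supermartingale in $t$ started at $1$. So is its average over $\lambda\sim\mathcal N(0,D^{-2}I)$, which equals
\[
\det(I+V/D^2)^{-1/2}\exp\Big(\frac{W^\top(V+D^2I)^{-1}W}{2s^2}\Big).
\]
Outside an event of probability $e^{-L}$, this never exceeds $e^L$. For $t>m$ we have $\est_i^t-\mu_i=V^{-1}W$, and \eqref{eq:design} gives $V^{-1}\preceq2(V+D^2I)^{-1}$. Therefore
\begin{equation}\label{eq:conf}
(\est_i^t-\mu_i)^\top V(\est_i^t-\mu_i)=W^\top V^{-1}W\le2s^2\big(2L+d\log(1+T)\big)\le\beta^2 .
\end{equation}
With \eqref{eq:design} this yields $\|\est_i^t-\mu_i\|\le4\beta/(\sigma\sqrt n)\le\varepsilon\sqrt{n_0/n}$, which is (b).

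\emph{Summation.} For $t>m$ let $\omega_t=x_t^\top V_{i_t,t}^{-1}x_t$. Then $\omega_t\le1$ by \eqref{eq:design}, and $|g_t|\le\beta\sqrt{\omega_t}$ by \eqref{eq:conf}. Round $t$ multiplies $\det V_{i_t,t}$ by $1+\omega_t$, so
\[
\sum_{t>m}\omega_t\le2\sum_{t>m}\log(1+\omega_t)=2\sum_i\log\frac{\det V_{i,T+1}}{\det V_{i,m+1}}\le2Nd\log T .
\]
By Cauchy--Schwarz, $\sum_{t>m}|g_t|\le\beta\sqrt{2NdTL}$, which is (c).
\end{proof}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $m=Nn$ and $n\ge n_0$. Against every adaptive adversary, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(T)\le2(1+\sigma\sqrt d)\min\{m,T\}+25\,sdL\sqrt{NT}+3D\sqrt{TL}.
\end{equation}
In particular, for $n=n_0$,
\[
R(T)=O\Big(\sqrt{TN}\,\log^{3/2}(TN/\delta)\Big),
\]
where the implied constant is polynomial in $d,s,\sigma,1/\sigma,1/\gamma$.
\end{theorem}

\begin{proof}
Let $A_t\in\F_t$ be the event that $\|\est_i^t-\mu_i\|\le\varepsilon$ for all $i$. Put $r_t'=r_t\one\{\|\zeta_t\|\le\sigma\rho\}$ and
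\[
Z_t=\begin{cases}r_t'-2(1+\sigma\sqrt d),&t\le m,\\[2pt]
\one_{A_t}\big(r_t'-7|g_t|\one\{\|x_t\|\le D\}\big),&t>m.\end{cases}
\]
Each $Z_t$ is a difference of two numbers in $[0,2D]$. Moreover $\E[Z_t\mid\F_t]\le0$. For $t\le m$ this follows from $r_t\le2\|x_t\|$, and for $t>m$ it is Lemma~\ref{lem:round}. By Azuma's inequality, $\sum_tZ_t\le3D\sqrt{TL}$ except with probability $e^{-L}$.

On the event of Lemma~\ref{lem:ls} all the indicators equal $1$, and part (c) gives \eqref{eq:main}. The total failure probability is at most $(T+2N+1)e^{-L}\le\delta$. Finally, for $n=n_0$ we have $\min\{m,T\}\le\sqrt{Nn_0T}=O(\sqrt{NT}L^{3/2})$, and the other two terms of \eqref{eq:main} are $O(\sqrt{NT}L)$.
\end{proof}

\begin{remark}
The proof also covers the multiple parameter model of \cite{KMRWW}, in which each arm has its own independently perturbed context and each $\mu_i$ is nonzero. Stack the $N$ contexts into one vector of $\R^{Nd}$, and place $\mu_i$ and $\est_i$ in block $i$. Then \eqref{eq:sep} holds with $u_{\mu_i}=\mu_i/\|\mu_i\|$ and $\gamma=\min_i\|\mu_i\|$. Measure contexts and perturbations by their largest block norm. Lemma~\ref{lem:round} is unchanged, Lemma~\ref{lem:ls}(a) takes a union bound over $NT$ blocks, and \eqref{eq:main} holds with first term $2D\min\{m,T\}$. For $\sigma\le d^{-1/2}$, the regime emphasised in \cite{KMRWW}, the other terms are $\tilde O(d\sqrt{NT})$. Up to logarithms, this is no larger than the bounds $\sqrt{dNT}/\sigma^2$ of \cite{KMRWW} and $\sqrt{dNT}/\sigma$ of \cite{SWB}.
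\end{remark}

\begin{remark}
The estimate in \cite[Lemma 3.1]{AT} follows for the signed total of the \emph{offered} payments. Given $\F_t$, the variable $\one_{A_t}p_i^t$ is a centred Gaussian with variance at most $4\sigma^2$. A Chernoff bound for each arm and Lemma~\ref{lem:ls}(b) give $\sum_i\sum_{t>m}p_i^t\le2\sigma N\sqrt{2TL}$ with probability at least $1-\delta$. We make no such claim for the accepted payments $p_{i_t}^t$, which need not be centred.
\end{remark}

\subsection{Other Update Rule and Lower Bound}

We now turn to the two discrepancies mentioned in the introduction. Nothing in this subsection is needed for Theorem~\ref{thm:main}.

After the initial exploration, the pseudocode of \cite{AT} stores the label $\est_{i_t}^t\cdot\theta_t+p_{i_t}^t=\est_{i_t}^t\cdot x_t$ in place of $y_t$. We call this the \emph{printed label}. It may be a misprint, since a data point with zero residual leaves a least squares fit unchanged. The bound nevertheless survives with a longer exploration. The reason is the familiar margin argument \cite{GZ,BBK} that mistakes are both rare and cheap.

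\begin{lemma}\label{lem:printed}
Use the label $y_t$ for $t\le m$ and the printed label for $t>m$. Take $n=kn_0$ with $k=\lceil\sqrt{T/(Nn_0)}\rceil$. Then $R(T)=O(\sqrt{TN}\log^{3/2}(TN/\delta))$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The estimates stay equal to $\est_i^{m+1}$. Let $A$ be the event that all their errors are at most $\varepsilon/\sqrt k$. By Lemma~\ref{lem:ls}, $A$ and part (a) of that lemma hold together with probability at least $1-(T+2N)e^{-L}$.

Fix $t>m$, work on $A$, and use the notation of Lemma~\ref{lem:round} with $\theta=\theta_t$ and $\tau=h/\sqrt k$. By \eqref{eq:correct}, $r$ vanishes on the disjoint sets $(B\cap C_v)+\tau u_v$. So \eqref{eq:density} gives
\[
\Prob(r_t=0\mid\F_t)\ge e^{-1/\sqrt k}\,\Prob(x_t\in B\mid\F_t)\ge1-1/\sqrt k-1/T .
\]
The choice is greedy, so $r_t'\le2D\varepsilon/\sqrt k\le\sigma/\sqrt k$. Hence $\E[r_t'\mid\F_t]\le\sigma/k+\sigma/T$. Repeat the proof of Theorem~\ref{thm:main} with $Z_t=\one_A(r_t'-\sigma/k-\sigma/T)$ for $t>m$. This gives
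\[
R(T)\le2(1+\sigma\sqrt d)\min\{m,T\}+\sigma T/k+\sigma+3D\sqrt{TL}.
\]
Both $\min\{m,T\}$ and $T/k$ are at most $2\sqrt{Nn_0T}=O(\sqrt{NT}L^{3/2})$.
\end{proof}

Next consider the literal definitions in \cite[Section 2]{AT}, namely
\[
\bar y_t=\mu_{i_t}\cdot\theta_t+\eta_t,\qquad \bar R(T)=\sum_{t=1}^T\Big(\max_j\mu_j\cdot\theta_t-\mu_{i_t}\cdot\theta_t\Big).
\]
With these definitions the claimed bound fails, however the algorithm is tuned.

\begin{lemma}\label{lem:false}
Let $d=1$, $N=2$, $\mu_1=1/2$, $\mu_2=1$ and $\eta_t=0$, with ties going to arm $1$. For each statement below there is a deterministic context sequence for which it holds with probability $1-O(1/T)$.
\begin{enumerate}
\item[(a)] However the estimates are computed from the past, $\bar R(T)\ge\min\{\sigma,1\}\,T/20$.
\item[(b)] Suppose the label is $\bar y_t$ for $t\le m$, and afterwards is the printed label, or $\bar y_t$, or $\bar y_t+p^t_{i_t}$. Then $\bar R(T)=\Omega(T/\sqrt{\log T})$, even if $\sigma$ and $m$ depend on $T$.
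\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\theta_t=\min\{\sigma,1\}$. Each sign of $x_t$ has conditional probability at least $\Prob(\mathcal N(0,1)>1)>0.15$. Whatever the estimates are, one of the two signs makes the user pick arm $1$. The initial exploration gives arm $1$ half of its rounds on average, up to rounding. By Azuma's inequality, arm $1$ is played at least $T/10$ times with probability $1-e^{-\Omega(T)}$. Each such play costs $\min\{\sigma,1\}/2$.

(b) If $\sigma\ge1/(4\sqrt{\log T})$, apply (a). If $m\ge T/2$, take $\theta_t=1$, so that the exploration alone costs $\Omega(T)$. In the remaining case take $\theta_t=0$ for $t\le m$ and $\theta_t=1$ afterwards. Both estimates are then $0$ at time $m+1$. With probability at least $1-2/T$, every $|\zeta_t|$ is at most $1/2$, so $x_t\ge1/2$ for $t>m$. Suppose that $\est_1^t\in[0,1]$ and $\est_2^t=0$. Then arm $1$ is played. The three possible labels are $\est_1^tx_t$, $1/2$ and $1/2+\zeta_t\est_1^t$, and all lie in $[0,x_t]$. Hence $\est_1^{t+1}\in[0,1]$. By induction arm $2$ is never played again, and $\bar R(T)\ge T/4$.
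\end{proof}

Mixing the two conventions does not help. For fixed $\sigma$, part (a) rules out a sublinear bound on $\bar R(T)$ under any feedback. Under the feedback $\bar y_t$, the contexts $\theta_t=0$ reveal nothing about the attributes. The values of $R(T)$ on the instance above and on the instance with its arms swapped then add up to $\sum_t|\zeta_t|/2$, which is linear in $T$. So for fixed $\sigma$, the convention of Section~\ref{sec:problem} is the only one of the four combinations under which the theorem holds.

\section{Conclusion}

Once the estimates are moderately accurate, convexity along one line bounds the regret of a greedy choice by its prediction errors at three nearby contexts. A Gaussian perturbation makes these contexts about equally likely, and the regret bound for perceived contexts follows from ordinary least squares theory. We close with three directions.
\begin{itemize}
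\item Lemma~\ref{lem:round} uses the Gaussian law only through \eqref{eq:density}. This suggests treating other perturbations with slowly varying log-densities, such as those of \cite{KO}.
\item Computing $n_0$ requires a lower bound on $\gamma$. The choice $n=\lceil L^4\rceil$ avoids this for a fixed instance and large $T$, but a data-dependent stopping rule would be preferable.
\item By Lemma~\ref{lem:false}, a guarantee on welfare at the users' own contexts requires a change to the algorithm of \cite{AT}, and cannot come from a better analysis.
\end{itemize}

\begin{thebibliography}{10}

\bibitem{APS}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{NIPS}, 2011.

\bibitem{AL}
M.~Abeille and A.~Lazaric.
Linear Thompson sampling revisited.
In \emph{AISTATS}, 2017.

\bibitem{AT}
P.~Agrawal and T.~Tulabandhula.
Incentivising exploration and recommendations for contextual bandits with payments.
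arXiv:2001.07853, 2020.

\bibitem{BBK}
H.~Bastani, M.~Bayati and K.~Khosravi.
Mostly exploration-free algorithms for contextual bandits.
\emph{Management Science}, 2021. arXiv:1704.09011.

\bibitem{FR}
D.~J. Foster and A.~Rakhlin.
Beyond UCB: Optimal and efficient contextual bandits with regression oracles.
In \emph{ICML}, 2020.

\bibitem{GZ}
A.~Goldenshluger and A.~Zeevi.
A linear response bandit problem.
\emph{Stochastic Systems}, 2013.

\bibitem{KMRWW}
S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner and Z.~S. Wu.
A smoothed analysis of the greedy algorithm for the linear contextual bandit problem.
In \emph{NeurIPS}, 2018. arXiv:1801.03423.

\bibitem{KO}
S.-J. Kim and M.-h. Oh.
Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit.
In \emph{NeurIPS}, 2024. arXiv:2411.12878.

\bibitem{RSVW}
M.~Raghavan, A.~Slivkins, J.~Wortman Vaughan and Z.~S. Wu.
Greedy algorithm almost dominates in smoothed contextual bandits.
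arXiv:2005.10624, 2020.

\bibitem{SWB}
V.~Sivakumar, Z.~S. Wu and A.~Banerjee.
Structured linear contextual bandits: A sharp and geometric smoothed analysis.
In \emph{ICML}, 2020. arXiv:2002.11332.

\end{thebibliography}

\end{document}
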